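\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\LARGE\bf The optimal trade-off between gain and rate\\ in feedback control for nonsmooth constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a discrete-time controller with Lipschitz constant (gain) $\Gamma\ge2$ can solve a strongly convex composite problem with $m$ linear equality constraints. The controller accesses the cost through gradient and proximal steps of fixed size, the dimension $n>m$ is fixed, and the solution and a multiplier have norm at most one. Put $E=\ln(1/\eps)$ and $\Delta=E/\ln\Gamma$. We prove that the optimal number of steps to locate the solution within $\eps$ is of order $E(1+\Delta)/\ln(2+\Delta)$. As $\Delta\to\infty$, the leading constant lies between $2m/3$ and $2m$. For one constraint it equals $2/3$, whatever the condition number. Thus the best worst-case error after $k$ steps at fixed gain is $\exp(-\Theta(\sqrt{k\ln k}))$, and finishing in $O(\ln(1/\eps))$ steps requires gain $\eps^{-\Omega(1)}$. For each controller of finite gain, the lower bound holds along a subsequence for a Baire-generic nonsmooth term.
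\end{abstract}

\section{Introduction}\label{sec:IN}

Many algorithms for constrained optimization are feedback loops in which the Lagrange multipliers act as control inputs~\cite{cmo}. For costs with a nonsmooth term, this view has led to proportional-integral (PI) designs~\cite{cent} and to the discrete-time feedback linearization (FL) scheme of Cerone, Fosson, Pirrera, Re and Regruto~\cite{src}. Like the three-operator splitting of~\cite{dy}, these methods use the proximal operator of the nonsmooth term and treat the constraints separately.

For strongly convex costs, \cite[Theorem~1]{src} shows that the FL loop has a globally exponentially stable equilibrium. This equilibrium is optimal under the compatibility condition~\cite[Assumption~4]{src}, but not in general (Sec.~\ref{sec:EX}). One may hope that a better controller is both exact and exponentially convergent without that condition. We ask what the best controller can achieve, and how the answer depends on its gain.

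Several negative results are known for particular dynamics. Primal-dual flows need structural conditions to be globally exponentially stable~\cite{tang,oza}, and the residual of the alternating direction method of multipliers obeys a sublinear lower bound in fixed dimension~\cite{admm}. The sublinear bounds of~\cite{ouyang} cover general first-order methods, but the number of constraints grows with the horizon. When that number is fixed, cutting planes on the multipliers are much faster~\cite{xu}. For saddle-point problems with a low-dimensional block, the recent method of~\cite{fomin} needs only $O(\ln(1/\eps))$ oracle calls. Cutting-plane methods, however, depend discontinuously on the oracle answers.

Other restrictions on algorithms have been used to prove lower bounds, notably oblivious linear updates~\cite{arj} and statistical stability~\cite{chen}. In nonlinear control, Lipschitz feedback is known to preclude exponential stabilization of driftless systems~\cite{mcl}. These results do not give the rate that a Lipschitz controller can attain on the present problem.

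This paper makes two contributions, both in the setting of Sec.~\ref{sec:PS}. The first is a lower bound for all deterministic controllers of gain $\Gamma$, which may be nonlinear, time-varying and of any order. It holds for every smooth strongly convex term, even if the controller knows that term. The second is a construction that matches the bound up to a constant factor for all $\Gamma\ge2$. With one constraint and fixed gain, the optimal number of steps is
\begin{equation*}
\Big(\frac23+o(1)\Big)\frac{\ln^2(1/\eps)}{\ln\Gamma\,\ln\ln(1/\eps)} .
\end{equation*}
With $m\ge2$ constraints, we determine the leading constant within a factor of three.

The mechanism is that a small constraint violation must be amplified over many steps before it can move the multiplier. A similar delay underlies metastability in digital circuits~\cite{marino}. While it waits, the controller can test other multipliers, as in parallel search~\cite{karp}, and this saves the factor $\ln\ln(1/\eps)$. Our lower bound combines the resisting oracle of~\cite{ny} with a hybrid argument of the kind used for quantum queries~\cite{bbbv}. Our upper bounds use cuts from warm-started inexact inner solves, an idea also found in~\cite{fomin}, and make each decision Lipschitz.

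\textbf{Outline.}~Sec.~\ref{sec:PS} defines the problems and the controllers. Sec.~\ref{sec:LB} proves the lower bound, and Sec.~\ref{sec:PA} constructs the matching controllers. Sec.~\ref{sec:EX} returns to the FL scheme, and Sec.~\ref{sec:CON} lists open questions.

\textbf{Notation.}~On $\R^n$ and $\R^m$, $\|\cdot\|$ is the Euclidean norm, and $B(c,r)$ is a closed Euclidean ball. Tuples of signals carry the maximum of the norms of their entries. The convex conjugate of $g$ is $g^*$. Constants and $o(\cdot)$ terms may depend on $n,m,m_f,L_f,\mu$, and in Sec.~\ref{sec:LB} on the fixed functions $f,\bar g$. They are uniform in $\Gamma\ge2$.

\section{Problem statement and Background}\label{sec:PS}

For $1\le m<n$, we study
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)+g(x)\quad\text{s.t.}\quad Cx=0,
\end{equation}
where $C\in\R^{m\times n}$ is known and $CC^\top=I$. Any affine constraint of full row rank takes this form after a translation and a change of basis of its rows.

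\begin{assumption}\label{as:f}
$f$ is $m_f$-strongly convex, with $m_f>0$, and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:g}
$g:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex.
\end{assumption}
\begin{assumption}\label{as:kkt}
There is a Karush--Kuhn--Tucker (KKT) pair $\zs=(\xs,\ls)$ with $\|\xs\|\le1$ and $\|\ls\|\le1$. That is, $C\xs=0$ and $-\nabla f(\xs)-C^\top\ls\in\partial g(\xs)$.
\end{assumption}
Let $\mathcal F$ be the class of pairs $(f,g)$ satisfying these assumptions. The point $\xs$ is the unique solution of~\eqref{eq:prob}. We fix a step size $\mu\in(0,2/L_f)$, so that $I-\mu\nabla f$ is a contraction with factor $\beta\doteq\max\{|1-\mu m_f|,|1-\mu L_f|\}<1$.

\subsection{Proximal operators}

The map $\prox_{\mu g}(v)=\arg\min_x\{g(x)+\|x-v\|^2/(2\mu)\}$ is firmly nonexpansive. A map is a proximal operator if and only if it is nonexpansive and is the gradient of a convex function~\cite{moreau}. For a closed proper convex $h$, let $z_h(v)$ be the minimizer of $h(z)+\frac\mu2\|z-v/\mu\|^2$. The map $z_h$ is $(1/\mu)$-Lipschitz, and Moreau's decomposition reads
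\begin{equation}\label{eq:moreau}
\prox_{\mu h^*}(v)=v-\mu z_h(v).
\end{equation}

\begin{lemma}\label{lem:pert}
Let $h,h'$ be closed, proper and convex.
(a) If $\psi:\R^n\to\R$ is convex and $\delta$-Lipschitz, then $\|z_{h+\psi}(v)-z_h(v)\|\le\delta/\mu$.
(b) If $h'=h$ on a neighborhood of $z_h(v)$, then $z_{h'}(v)=z_h(v)$.
\end{lemma}
\textbf{Proof.}~By the sum rule, $z_{h+\psi}(v)=z_h(v-q)$ for some subgradient $q$ of $\psi$, and $\|q\|\le\delta$. This gives (a). Part (b) holds because a local minimizer of a convex function is global.\qed

We identify functions that differ by a constant and use the metric
\begin{equation*}
\dist(g,g')\doteq\min\Big\{1,\ \sup_v\|\prox_{\mu g}(v)-\prox_{\mu g'}(v)\|\Big\}.
\end{equation*}

\subsection{Feedback controllers of finite gain}

The cost is accessed through the $1$-Lipschitz static plant
\begin{equation*}
\mathcal P(u,v)\doteq\big(u-\mu\nabla f(u),\ \prox_{\mu g}(v)\big).
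\end{equation*}

\begin{definition}[Controller of gain $\Gamma$]
A controller consists of a normed space $\Xi$, an initial state $\xi_0\in\Xi$, and maps $\Phi_k,U_k,H_k$ defining the closed loop
\begin{equation*}
\xi_{k+1}=\Phi_k\big(\xi_k,\mathcal P(U_k(\xi_k))\big),\qquad \hat x_k=H_k(\xi_k)\in\R^n .
\end{equation*}
It has gain $\Gamma$ if every $\Phi_k$ is $\Gamma$-Lipschitz and every $U_k,H_k$ is $1$-Lipschitz.
\end{definition}

Any common Lipschitz bound on the three families of maps yields a finite gain after rescaling the norm of $\Xi$. Hence every iteration built from the two components of $\mathcal P$ and fixed linear maps has finite gain. Examples are the FL scheme of~\cite{src}, the Euler discretization of the PI dynamics of~\cite{cent}, and the splitting of~\cite{dy}. One iteration of these methods takes at most two steps.

Let $T(\eps,\Gamma)$ be the least $k$ for which some controller of gain $\Gamma$ achieves $\|\hat x_k-\xs\|<\eps$ on all of $\mathcal F$. Throughout, $\Gamma\ge2$ and
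\begin{equation}\label{eq:W}
E\doteq\ln\frac1\eps,\qquad \Delta\doteq\frac{E}{\ln\Gamma},\qquad W\doteq\frac{E\,(1+\Delta)}{\ln(2+\Delta)} .
\end{equation}
The quantity $\Delta$ is the time needed to amplify a signal from size $\eps$ to size one. Since $\Delta\le E/\ln2$, the limit $\Delta\to\infty$ forces $\eps\to0$.

\section{Lower bound}\label{sec:LB}

We show that hard problems occur near any problem of the following kind.

\begin{definition}
A function $\bar g$ is \emph{sharp} for $f$ if $(f,\bar g)\in\mathcal F$ has a KKT pair $(\bar x,\bar\lambda)$ such that $\|\bar x\|<1$, $\|\bar\lambda\|<1$, and $\bar s\doteq-\nabla f(\bar x)-C^\top\bar\lambda$ is an interior point of $\partial\bar g(\bar x)$.
\end{definition}
For every $f$ satisfying Assumption~\ref{as:f}, the function $\bar g(x)=\|x\|-\langle\nabla f(0),x\rangle$ is sharp.

\subsection{Worst-case analysis}

\begin{theorem}\label{th:lb}
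Let $f$ satisfy Assumption~\ref{as:f} and let $\bar g$ be sharp for $f$. For all sufficiently small $\eps$ and all $\Gamma\ge2$, there is an integer $\bar k$ with
\begin{equation*}
\bar k=\Omega(W),\qquad\text{and}\qquad \bar k\ge\Big(\frac{2m}3-o(1)\Big)W\quad\text{as }\Delta\to\infty,
\end{equation*}
that has the following property. For every controller of gain $\Gamma$ and every $k\le\bar k$, there is a $g$ such that $(f,g)\in\mathcal F$, $\dist(g,\bar g)\le\sqrt\eps$, and $\|\hat x_k-\xs\|\ge\eps$ on $(f,g)$. In particular, $T(\eps,\Gamma)>\bar k$.
\end{theorem}

\textbf{Proof.}~We hide the multiplier in a shrinking sequence of balls that the controller never visits.

\emph{Step 1: parameters.} Fix $r_0>0$ with $\|\bar x\|,\|\bar\lambda\|\le1-r_0$ and $B(\bar s,r_0)\subseteq\partial\bar g(\bar x)$. Fix a unit vector $\mathbf u\in\ker C$, and write $\nu(s)\doteq C(s-\bar s)$ and $\eta(s)\doteq\langle\mathbf u,s-\bar s\rangle$. Set
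\begin{equation*}
D=\lceil2\Delta\rceil,\quad b=\ln10+\frac{\ln D}m,\quad J=\Big\lfloor\frac{2E}{3b}\Big\rfloor,\quad r_j=r_0e^{-jb},\quad \delta=\frac{2\cdot4^JL_f\,\eps^2}{r_J}.
\end{equation*}
For $1\le j\le J$, define
\begin{equation}\label{eq:Aj}
A_j\doteq\ln\frac{\mu r_j}{4\delta}=2E-(J+j)b-J\ln4+O(1).
\end{equation}
We have $b=O(\ln E)$, $Jb\le2E/3<(J+1)b$ and $J\ln4\le0.41E$. For small $\eps$, it follows that $E/4\le A_j<2E$ and $\delta=O(\eps^{0.9})$. Hence $t_j\doteq1+\lfloor A_j/\ln\Gamma\rfloor$ lies between $1$ and $D$. Put $k_j=t_1+\dots+t_j$, with $k_0=0$, and let $\bar k=k_J$.

\emph{Step 2: nested cones.} Let $c_0=0\in\R^m$. Step 3 will choose centers $c_{j+1}\in B(c_j,r_j/4)$. Since $r_{j+1}\le r_j/10$, the balls $B_j\doteq B(c_j,r_j)$ are nested. With $\delta_j=4^{-j}\delta$, $a_0=0$ and $a_{j+1}=a_j-\delta_jr_j/2$, define on $\R^m$
\begin{equation*}
\chi_j(\nu)=a_j+\delta_j(\|\nu-c_j\|-r_j),\qquad \phi_j=\max_{i\le j}\chi_i,\qquad \psi_j=\max\{\phi_j,a_j\}.
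\end{equation*}
These functions are convex and $\delta$-Lipschitz. If $t=\|\nu-c_j\|>r_j$, then $\chi_j(\nu)>a_j>a_{j+1}$ and
$\chi_{j+1}(\nu)\le a_j+\delta_j(t/4-7r_j/16)\le\chi_j(\nu)$. Therefore
\begin{equation}\label{eq:outside}
\psi_{j+1}=\psi_j=\phi_j\quad\text{outside }B_j .
\end{equation}
On $B_{j+1}$ we have $\chi_j\le a_j-0.65\,\delta_jr_j$ and $\chi_{j+1}\ge a_j-0.525\,\delta_jr_j$. By induction, $\phi_j=\chi_j$ on $B_j$, and so
\begin{equation}\label{eq:depth}
\phi_J(c_J)=a_J-\delta_Jr_J=a_J-2L_f\eps^2 .
\end{equation}

\emph{Step 3: choice of the centers.} Let $h_j(s)=\bar g^*(s)+\eps|\eta(s)|+\psi_j(\nu(s))$. \emph{Run $j$} is the closed loop on $(f,h_j^*)$. The \emph{location} of a step of run $j$ with proximal input $v$ is $\nu(z_{h_j}(v))$. We choose the centers so that
\begin{equation}\label{eq:inv}
\text{the first $k_j$ locations of run $j$ lie outside $B_j$.}
\end{equation}
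This is vacuous for $j=0$. Assume it for some $j<J$, and consider the next $t_{j+1}\le D$ locations of run $j$. Since $D(2r_{j+1})^m=(r_j/5)^m<(r_j/4)^m$, a volume comparison gives a point $c_{j+1}\in B(c_j,r_j/4)$ at distance more than $2r_{j+1}$ from all of them.

By~\eqref{eq:outside},~\eqref{eq:inv} and Lemma~\ref{lem:pert}(b), runs $j$ and $j+1$ coincide for $k_j$ steps. Let $d_i$ be the distance between their states at time $k_j+i$, so that $d_0=0$. Apply Lemma~\ref{lem:pert}(a) twice, with $h=\bar g^*+\eps|\eta|$, and use~\eqref{eq:moreau}. At time $k_j+i$, the plant outputs of the two runs differ by at most $d_i+2\delta$, and their locations by at most $(d_i+2\delta)/\mu$. Thus $d_{i+1}\le\Gamma(d_i+2\delta)$, which gives
\begin{equation*}
d_i+2\delta\le2\delta(1+\Gamma+\dots+\Gamma^i)\le4\delta\Gamma^i\le\mu r_{j+1}\qquad\text{for }i<t_{j+1}.
\end{equation*}
The $t_{j+1}$ new locations therefore move by at most $r_{j+1}$ and stay outside $B_{j+1}$. This proves~\eqref{eq:inv} for $j+1$.

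\emph{Step 4: two indistinguishable problems.} Define $g_\pm=(\bar g^*+\psi_\pm)^*$, where
\begin{equation*}
\psi_\pm(s)=\max\big\{\phi_J(\nu(s))+\eps|\eta(s)|,\ \ a_J\pm\eps\eta(s)\big\}.
\end{equation*}
Lemma~\ref{lem:pert}(a) gives $\dist(g_\pm,\bar g)\le\eps+\delta\le\sqrt\eps$. Outside $B_J$ we have $\phi_J\ge a_J$, so $\bar g^*+\psi_\pm=h_J$ wherever $\nu(s)\notin B_J$. By~\eqref{eq:inv} and Lemma~\ref{lem:pert}(b), the controller returns the same $\hat x_k$ on $g_+$ and $g_-$ for $k\le\bar k$.

We now compute the two solutions. Let $x_\pm=\bar x\pm\eps\mathbf u$, $q_\pm=\nabla f(x_\pm)-\nabla f(\bar x)$, $\lambda_\pm=\bar\lambda-c_J-Cq_\pm$, and
\begin{equation*}
s_\pm\doteq-\nabla f(x_\pm)-C^\top\lambda_\pm=\bar s+C^\top c_J-(I-C^\top C)q_\pm .
\end{equation*}
We have $\|c_J\|\le r_0/2$ and $\|q_\pm\|\le L_f\eps$. For small $\eps$, this gives $\|x_\pm\|,\|\lambda_\pm\|\le1$ and $s_\pm\in B(\bar s,r_0)$, whence $\bar x\in\partial\bar g^*(s_\pm)$. Moreover, $\nu(s_\pm)=c_J$ and $|\eta(s_\pm)|\le L_f\eps$. By~\eqref{eq:depth}, the affine term of $\psi_\pm$ is active at $s_\pm$, so $\pm\eps\mathbf u\in\partial\psi_\pm(s_\pm)$. Adding the two subgradients yields $x_\pm\in\partial g_\pm^*(s_\pm)$, that is, $s_\pm\in\partial g_\pm(x_\pm)$.

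Since $Cx_\pm=0$, both problems belong to $\mathcal F$, and their solutions $x_\pm$ are $2\eps$ apart. The error is at least $\eps$ on one of them.

\emph{Step 5: the horizon.} Each $t_j$ is at least $\max\{1,\Delta/4\}$, and $J=\Omega(E/\ln(2+\Delta))$. Hence $\bar k=\Omega(W)$. As $\Delta\to\infty$, we have $b\sim(\ln\Delta)/m$, $Jb\sim2E/3$ and $J=o(E)$. Then~\eqref{eq:Aj} gives
\begin{equation*}
\bar k\ge\frac1{\ln\Gamma}\sum_{j=1}^JA_j=\frac{J}{\ln\Gamma}\Big(2E-\frac32Jb-o(E)\Big)=\Big(\frac{2m}3-o(1)\Big)\frac{E\Delta}{\ln\Delta},
\end{equation*}
as claimed.\qed

\begin{remark}
Since $f$ is fixed in Theorem~\ref{th:lb}, the controller may depend on $f$. For instance, it may use the proximal operator of $f$. If $\bar g$ is real-valued and Lipschitz, so are $g_\pm$, because $g_\pm^*$ and $\bar g^*$ have the same bounded domain.
\end{remark}

\subsection{Generic problems}

The hard problem of Theorem~\ref{th:lb} depends on the horizon. We now remove this dependence. Let $\mathcal G_f=\{g:(f,g)\in\mathcal F\}$, with the metric $\dist$. A set is \emph{residual} if it contains a countable intersection of open dense sets.

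\begin{corollary}\label{cor:gen}
Let $f$ satisfy Assumption~\ref{as:f}.

(a) For every controller of gain $\Gamma\ge2$, there is a dense residual set of $g\in\mathcal G_f$ on which
\begin{equation*}
\liminf_{k\to\infty}\frac{\ln(1/\|\hat x_k-\xs\|)}{\sqrt{k\ln k}}\le\sqrt{\frac{3\ln\Gamma}{4m}} .
\end{equation*}

(b) Let $\Xi$ be finite-dimensional, and let $\Phi_k,U_k,H_k$ be locally Lipschitz and periodic in $k$. Then, for a dense residual set of $g\in\mathcal G_f$, either $\xi_k$ is unbounded or $\hat x_k$ does not converge exponentially to $\xs$.
\end{corollary}

\textbf{Proof.}~By Moreau's characterization, a uniform limit of proximal operators is a proximal operator. The KKT conditions can be written as $Cx=0$ and $x=\prox_{\mu g}(x-\mu\nabla f(x)-\mu C^\top\lambda)$. They pass to the limit along a convergent subsequence of the bounded KKT pairs. Hence $\mathcal G_f$ is complete and, by uniqueness, $\xs$ is continuous in $g$. Each $\hat x_k$ is also continuous in $g$.

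Next, sharp functions are dense. Given $g\in\mathcal G_f$ and $t\in(0,1)$, let $(\bar x,\bar\lambda)=(1-t)(\xs,\ls)$, $\bar s=-\nabla f(\bar x)-C^\top\bar\lambda$ and $s^\star=-\nabla f(\xs)-C^\top\ls$. The function
\begin{equation*}
\bar g(x)=g(x+t\xs)+\langle\bar s-s^\star,x\rangle+t\|x-\bar x\|
\end{equation*}
is sharp. The translation changes $\prox_{\mu g}$ by at most $2t$. The added terms are convex and $O(t)$-Lipschitz, so the argument of Lemma~\ref{lem:pert}(a) gives $\dist(\bar g,g)=O(t)$.

Let $\theta>\sqrt{3\ln\Gamma/(4m)}$ and $\eps_k=\exp(-\theta\sqrt{k\ln k})$. At accuracy $\eps_k$ we have $W\sim2\theta^2k/\ln\Gamma$, so $\bar k\ge k$ for large $k$. By Theorem~\ref{th:lb}, the open set
\begin{equation*}
\{g\in\mathcal G_f:\ \|\hat x_k-\xs\|>\eps_k/2\ \text{ for some }k\ge l\}
\end{equation*}
is dense for each $l$. Intersecting over $l$ and over rational $\theta$ proves (a), by Baire's theorem.

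For (b), precompose the controller maps with Lipschitz retractions onto balls of integer radius. This gives countably many controllers of finite gain, and every bounded trajectory is a trajectory of one of them. Intersect the corresponding sets from (a).\qed

\section{Proposed approach}\label{sec:PA}

We describe the matching controllers as \emph{programs}. A program is a fixed finite list of instructions, each of which writes a new register. A plant call on existing registers costs $1$. The evaluation of a $K$-Lipschitz function $F$ of existing registers costs $\max\{1,\lceil\ln K/\ln\Gamma\rceil\}$. It suffices that $F$ be Lipschitz on the inputs that occur for problems in $\mathcal F$. Indeed, McShane's theorem~\cite{mcshane} extends each coordinate with the same constant, and all our registers have bounded dimension.

\begin{lemma}\label{lem:prog}
A controller of gain $\Gamma$ can execute a program of cost $k$ in $k$ steps. It can execute several such programs concurrently in $k+q$ steps, where $q$ is their total number of plant calls.
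\end{lemma}
\textbf{Proof.}~The state is the tuple of all registers. To evaluate a function $F$ of cost $t$, store $\Gamma^{1-t}F$ and multiply this register by $\Gamma$ in each of the next $t-1$ steps. Idle registers keep their values, and unused plant outputs are ignored. Each entry of the update is $\Gamma$-Lipschitz, hence so is the update. In a concurrent execution, a program waits only while the plant serves another one. The schedule does not depend on the problem.\qed

Let $x(\lambda)$ be the minimizer of $f(x)+g(x)+\langle\lambda,Cx\rangle$, and let $y(\lambda)=Cx(\lambda)$. Thus $x(\ls)=\xs$ and $y(\ls)=0$. The basic subroutine, which we call a \emph{probe}, approximates $x(\lambda_0)$ from a warm start $x_0$.

\begin{lemma}\label{lem:probe}
There is a constant $\sigma\in(0,1]$ with the following property. For each $\rho\in(0,1/2]$, a program of cost $O(\ln(1/\rho))$ maps $(x_0,\lambda_0)$ to a point $p$ such that, for all $\lambda\in\R^m$,
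\begin{equation}\label{eq:probe}
\sigma\|p-x(\lambda)\|^2\le\rho\|x_0-x(\lambda)\|^2+\langle Cp-y(\lambda),\lambda-\lambda_0\rangle .
\end{equation}
Moreover, for all $\lambda_0,\lambda\in\R^m$,
\begin{equation}\label{eq:mono}
\sigma\|x(\lambda_0)-x(\lambda)\|^2\le\langle y(\lambda_0)-y(\lambda),\lambda-\lambda_0\rangle .
\end{equation}
\end{lemma}
\textbf{Proof.}~Iterate $x_i=\prox_{\mu g}(x_{i-1}-\mu\nabla f(x_{i-1})-\mu C^\top\lambda_0)$ for $i=1,\dots,l$. The point $x(\lambda)$ is fixed by the same map with $\lambda$ in place of $\lambda_0$. With $d_i=\|x_i-x(\lambda)\|$, firm nonexpansiveness and Young's inequality give
\begin{equation*}
d_i^2\le\beta^2d_{i-1}^2+2\mu\langle Cx_i-y(\lambda),\lambda-\lambda_0\rangle .
\end{equation*}
Let $\gamma=(1+\beta^2)/2$. Multiplying by $\gamma^{l-i}$ and summing, we obtain
\begin{equation*}
\Big(1-\frac{\beta^2}\gamma\Big)\sum_{i=1}^l\gamma^{l-i}d_i^2\le\gamma^ld_0^2+2\mu\sum_{i=1}^l\gamma^{l-i}\langle Cx_i-y(\lambda),\lambda-\lambda_0\rangle .
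\end{equation*}
Choose $l\ge1$ with $\gamma^l\le2\mu\rho$, and let $p$ be the mean of $x_1,\dots,x_l$ with weights proportional to $\gamma^{l-i}$. Jensen's inequality gives~\eqref{eq:probe} with $\sigma=\min\{1,(1-\beta^2/\gamma)/(2\mu)\}$. Taking $x_0=x(\lambda_0)$ and $\rho\to0$ gives~\eqref{eq:mono}.\qed

\subsection{Convergence analysis: any number of constraints}

Put $N=n+m$. We use two facts from convex geometry. First, a convex body $Z\subset\R^N$ with centroid $\bar z$ and covariance matrix $\Sigma$ satisfies~\cite[Theorem~4.1]{kls}
\begin{equation}\label{eq:kls}
\bar z+\Sigma^{1/2}B(0,1)\subseteq Z\subseteq\bar z+\Sigma^{1/2}B(0,N+1).
\end{equation}
Second, for $M\ge2$ the ball $B(0,N+1)\subset\R^m$ contains a set $\mathcal N$ of $O(M\ln M)$ points that meets each of its compact convex subsets of volume at least $1/M$. Indeed, by John's theorem such a subset contains an ellipsoid of volume at least $m^{-m}/M$. Ellipsoids have finite VC dimension, so the net theorem of~\cite{hw} applies.

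\begin{theorem}\label{th:ub}
For all sufficiently small $\eps$ and all $\Gamma\ge2$, we have $T(\eps,\Gamma)=O(W)$. Moreover, $T(\eps,\Gamma)\le(2m+o(1))W$ as $\Delta\to\infty$.
\end{theorem}

\textbf{Proof.}~Let $M=M_0+\Delta/\ln^4(2+\Delta)$, where $M_0$ is a large constant, and let $\rho=\exp(-\ln^2M)\le\sigma/2$. To a probe $\pi=(x_0,\lambda_0,p)$ we attach the convex function
\begin{equation*}
Q_\pi(x,\lambda)=\frac\sigma2\|p-x\|^2-\rho\|x_0-x\|^2-\langle Cp,\lambda-\lambda_0\rangle .
\end{equation*}
The program works in rounds $j=0,1,\dots,J-1$. Let
\begin{equation*}
Z_j=\{z\in B(0,3)\subset\R^N:\ Q_\pi(z)\le\eps^2\text{ for all probes $\pi$ made before round $j$}\}.
\end{equation*}
Let $(\bar x_j,\bar\lambda_j)$ be the centroid of $Z_j$, and let $S_j$ be the square root of the $\lambda$-block of its covariance matrix. Round $j$ probes from $x_0=\bar x_j$ at each \emph{node} $\lambda_0\in\bar\lambda_j+S_j\mathcal N$. The output is $\bar x_J$.

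\emph{Step 1: the solution is retained.} Inequality~\eqref{eq:probe} at $\ls$, together with $Cp=C(p-\xs)$, gives
\begin{equation}\label{eq:Qstar}
Q_\pi(\xs,\lambda)\le-\frac\sigma2\|p-\xs\|^2+\|p-\xs\|\,\|\lambda-\ls\|\le\frac{\|\lambda-\ls\|^2}{2\sigma}.
\end{equation}
So $\zs$ is an interior point of $Z_j$, and the projection $\Lambda_j$ of $Z_j$ on the $\lambda$-space contains $B(\ls,\sqrt{2\sigma}\,\eps)$. Let $R_j$ be the diameter of the projection of $Z_j$ on the $x$-space. Both $R_j$ and $\vol\Lambda_j$ are nonincreasing, and $\|\bar x_j-\xs\|\le R_j$.

\emph{Step 2: progress.} Let $\tau=\rho R_j^2+\eps^2$. We claim that
\begin{equation}\label{eq:dich}
\sigma R_{j+1}^2\le16\tau\qquad\text{or}\qquad\vol\Lambda_{j+1}=O(1/M)\,\vol\Lambda_j .
\end{equation}
For each probe $\pi$ of round $j$, write $\ell_\pi(\lambda)=\langle Cp,\lambda-\lambda_0\rangle$. On $Z_{j+1}$ we have $\frac\sigma2\|p-x\|^2\le\ell_\pi(\lambda)+\tau$. In particular, $\ell_\pi\ge-\tau$ on $\Lambda_{j+1}$. Take two points of $Z_{j+1}$ whose $x$-parts are $R_{j+1}$ apart, and let $\hat\lambda$ be the midpoint of their $\lambda$-parts. Averaging the two inequalities gives $\ell_\pi(\hat\lambda)+\tau\ge\sigma R_{j+1}^2/8$.

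If the first alternative fails, then $\ell_\pi(\hat\lambda)>\tau$. Every $\ell_\pi$ is then positive on the convex set $\frac12(\hat\lambda+\Lambda_{j+1})\subseteq\Lambda_j$. Since $\ell_\pi$ vanishes at its own node, this set contains no node. Projecting~\eqref{eq:kls} gives $\bar\lambda_j+S_jB(0,1)\subseteq\Lambda_j\subseteq\bar\lambda_j+S_jB(0,N+1)$. By the choice of $\mathcal N$,
\begin{equation*}
2^{-m}\vol\Lambda_{j+1}\le\det S_j/M=O(1/M)\,\vol\Lambda_j ,
\end{equation*}
which proves~\eqref{eq:dich}.

By Step 1, the second alternative occurs at most $(mE+O(1))/(\ln M-O(1))$ times. As long as $\sigma R_{j+1}^2>32\eps^2$, the first one implies $\sigma R_{j+1}^2\le32\rho R_j^2$, which can occur only $O(E/\ln^2M)$ times. Hence $\sigma R_J^2\le32\eps^2$ for a problem-independent number of rounds
\begin{equation*}
J=\Big(m+O\Big(\frac1{\ln M}\Big)\Big)\frac{E}{\ln M}+O(1).
\end{equation*}

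\emph{Step 3: the Lipschitz constant.} We show that $(\bar x_j,\bar\lambda_j,S_j)$ is an $O(\eps^{-2})$-Lipschitz function of the list of earlier probes, on the lists that occur. The entries $x_0,\lambda_0$ are bounded by construction, and $p$ is bounded by~\eqref{eq:probe}. Consider two lists at distance $\vartheta$, with bodies $Z$ and $Z'$. Corresponding functions $Q_\pi$ differ on $B(0,3)$ by at most $t\eps^2$, where $t=O(\vartheta/\eps^2)$. The outputs are bounded, so we may assume that $t$ is below a small constant.

Let $\zs$ be a KKT pair, as in Assumption~\ref{as:kkt}, of the problem that generates the first list. The functions of this list are at most $(1+t)\eps^2$ on $Z'$, and at most $0$ at $\zs$ by~\eqref{eq:Qstar}. By convexity,
\begin{equation*}
Z\cup Z'\subseteq\tilde Z\doteq\zs+(1+t)(Z-\zs).
\end{equation*}
Exchanging the lists gives $\vol Z\le(1+t)^N\vol Z'$. Thus each of $Z,Z'$ fills a fraction at least $(1+t)^{-2N}$ of $\tilde Z$, and their uniform distributions are within $O(t)$ in total variation. In particular, their centroids differ by $O(t)$.

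Let $S,S'$ be the two square roots. By~\eqref{eq:kls}, the function $\langle v,\lambda\rangle$ has oscillation $O(\|Sv\|)$ on $\tilde Z$. Its two variances therefore differ by $O(t)\|Sv\|^2$, that is, $(1-O(t))S^2\preceq S'^2\preceq(1+O(t))S^2$. The matrix square root is monotone, so $\|S-S'\|=O(t)$.

\emph{Step 4: the cost.} A round costs $2\Delta+O(1)$ for computing $(\bar x_j,\bar\lambda_j,S_j)$ and $O(M\ln^3M)$ for the probes. We have $\ln M=\Theta(\ln(2+\Delta))$ and $M\ln^3M=O(1+\Delta)$, so the total is $O(W)$. As $\Delta\to\infty$, we have $\ln M\sim\ln\Delta$ and $M\ln^3M=o(\Delta)$, so the total is $(2m+o(1))W$. The error is $O(\eps)$, and dividing $\eps$ by a constant preserves both estimates.\qed

Combining Theorems~\ref{th:lb} and~\ref{th:ub} gives the full trade-off.

\begin{corollary}
As $\eps\to0$, we have $T(\eps,\Gamma)=\Theta(W)$ uniformly in $\Gamma\ge2$. In particular, $T(\eps,\Gamma(\eps))=O(\ln(1/\eps))$ if and only if $\Gamma(\eps)\ge\eps^{-c}$ for some $c>0$ and all small $\eps$.
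\end{corollary}

\subsection{Convergence analysis: one constraint}

The controller of Theorem~\ref{th:ub} amplifies by $\eps^{-2}$ in every round. For $m=1$, we amplify only by the ratio between the remaining uncertainty and the size of the signal. This attains the constant of Theorem~\ref{th:lb}.

\begin{theorem}\label{th:one}
If $m=1$, then $T(\eps,\Gamma)=(\frac23+o(1))W$ as $\Delta\to\infty$ with $\Gamma\ge2$.
\end{theorem}

We first describe and analyze one round. Fix a problem in $\mathcal F$ and a pair $\zs$ as in Assumption~\ref{as:kkt}. By~\eqref{eq:mono}, the scalar function $y$ is nonincreasing and $(1/\sigma)$-Lipschitz. Define
\begin{equation*}
\omega(t)=\min\{|y(\ls-t)|,|y(\ls+t)|\},\quad r=\max\{t\in[0,1]:t\,\omega(t)\le\eps^2\},\quad\delta=\frac{\eps^2}r .
\end{equation*}
Then $r\ge\sqrt\sigma\,\eps$ and $\eps^2\le\delta\le r/\sigma$. Also $\omega(r)\le\delta$, with equality if $r<1$. The controller does not know $r$ or $\delta$.

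Let $D=\lceil\Delta/\ln^4\Delta\rceil$ and $\rho=\exp(-\ln^2D)$. A round starts from a box $X=\prod_l[\underline z_l,\overline z_l]\subseteq[-1,1]^{n+1}$ that contains $\zs$, stored as the tuple of its endpoints. Let $w$ be the length of its $\lambda$-side and $R$ the diameter of its $x$-part. Let $\lambda_0,\dots,\lambda_D$ be equally spaced nodes on the $\lambda$-side, endpoints included. The round probes at each node from the center of the $x$-part, and forms the record $\tau=(X,p_0,\dots,p_D)$.

Let $\mathcal Z$ be the set of all pairs $(\tau',z')$ in which $X'\subseteq[-1,1]^{n+1}$ is a box, $z'=(x',\lambda')\in X'$, and
\begin{equation}\label{eq:cons}
\sigma\|p_i'-x'\|^2\le\rho R'^2+(Cp_i')(\lambda'-\lambda_i'),\qquad i=0,\dots,D .
\end{equation}
Primes mark the quantities derived from $\tau'$. The set $\mathcal Z$ does not depend on the problem, and $(\tau,\zs)\in\mathcal Z$ by~\eqref{eq:probe}. Given $K\ge1$, the round returns the box $X^+$ with endpoints
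\begin{equation*}
\underline z_l^+=\max\Big\{\underline z_l,\ \inf_{\mathcal Z}\big(z_l'+K\|\tau-\tau'\|\big)\Big\},\qquad
\overline z_l^+=\min\Big\{\overline z_l,\ \sup_{\mathcal Z}\big(z_l'-K\|\tau-\tau'\|\big)\Big\}.
\end{equation*}
This update, modeled on McShane's formula, is $K$-Lipschitz. For every $K$ it satisfies $\zs\in X^+\subseteq X$. Furthermore, for any $\alpha\ge0$,
\begin{equation}\label{eq:side}
|z_l'-\zs_l|\le\alpha+K\|\tau-\tau'\|\ \text{ on }\mathcal Z\quad\Longrightarrow\quad\overline z_l^+-\underline z_l^+\le2\alpha .
\end{equation}

\begin{lemma}\label{lem:round}
There is a constant $\kappa\ge9$ such that the following holds for large $D$. If $w\ge2Dr$ and $K\ge\kappa w/\delta$, then either (a) $w^+\le6w/D$, or (b) $R\ge\eps$ and $R^+\le\rho^{1/4}R$.
\end{lemma}

\textbf{Proof.}~Let $s=w/D\ge2r$. Since $w\le2$, we have $r<1$ and $\omega(r)=\delta$. Also $w/\delta\ge2D\sigma\ge1$. Call a node \emph{near} if $s\le|\lambda_i-\ls|\le2s$. On each side of $\ls$ there is either a near node or an endpoint within distance $s$. For a near node, put $\varsigma_i=\mathrm{sign}(\ls-\lambda_i)$ and $y_i=\varsigma_iCp_i$.

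We first bound $y_i$ from below. Let $\hat\lambda=(\lambda_i+\ls)/2$, $t=|\ls-\hat\lambda|\ge s/2\ge r$, and $Y=\varsigma_iy(\hat\lambda)\ge\delta$. By~\eqref{eq:mono}, $\sigma\|x(\hat\lambda)-\xs\|^2\le Yt$. Inequality~\eqref{eq:probe} at $\hat\lambda$ then gives $0\le2\rho R^2+2\rho Yt/\sigma+(y_i-Y)t$. For $\rho\le\sigma/4$, this yields
\begin{equation}\label{eq:signal}
y_i\ge\frac\delta2-\frac{4\rho R^2}s .
\end{equation}
Now take any $(\tau',z')\in\mathcal Z$ and let $\vartheta=\|\tau-\tau'\|$. Then $R'^2\le2R^2+8n\vartheta^2$ and $|\lambda_i'-\lambda_i|\le\vartheta$.

\emph{Case 1: every near node has $y_i\ge4\rho R^2/s$.} Adding this inequality to~\eqref{eq:signal} gives $y_i\ge\delta/4$. If $\vartheta\ge\delta/8$, then $|\lambda'-\ls|\le w+\vartheta\le K\vartheta$. Otherwise $\varsigma_iCp_i'\ge y_i/2\ge\vartheta$ at each near node, and~\eqref{eq:cons} gives
\begin{equation*}
\varsigma_i(\lambda_i'-\lambda')\le\frac{2\rho R'^2}{y_i}\le s+8n\rho\vartheta\le s+\vartheta .
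\end{equation*}
Hence $\varsigma_i(\ls-\lambda')\le3s+2\vartheta$. On a side without a near node, $z'\in X'$ gives the bound $s+\vartheta$ instead. In all cases $|\lambda'-\ls|\le3s+K\vartheta$, and (a) follows from~\eqref{eq:side}.

\emph{Case 2: some near node has $y_i<4\rho R^2/s$.} By~\eqref{eq:signal}, $2\eps^2\le\delta s<16\rho R^2$. Thus $R\ge\eps$ and $\delta^2\le\delta s/\sigma=O(\rho R^2)$. Inequality~\eqref{eq:cons} for $(\tau,\zs)$ gives $\sigma\|p_i-\xs\|^2\le9\rho R^2$ and $y_i\ge-\rho R^2/s$. Consequently $|y_i|w\le4\rho DR^2$ and $y_i^2\le\|p_i-\xs\|^2=O(\rho R^2)$. Inequality~\eqref{eq:cons} for $(\tau',z')$ now gives
\begin{equation*}
\sigma\|p_i'-x'\|^2\le\rho R'^2+(|y_i|+\vartheta)(w+2\vartheta)=O(\rho DR^2+\vartheta^2+\vartheta w).
\end{equation*}
Since $\vartheta w\le\delta^2+(w\vartheta/\delta)^2$, the triangle inequality yields
$\|x'-\xs\|\le O(\sqrt{\rho D})\,R+O(w/\delta)\,\vartheta$.
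For a large enough constant $\kappa$, \eqref{eq:side} gives $R^+=O(\sqrt{\rho D})\,R$. This is at most $\rho^{1/4}R$ for large $D$.\qed

\textbf{Proof of Theorem~\ref{th:one}.}~The lower bound is Theorem~\ref{th:lb}. For the upper bound, fix an integer $A\ge1$. We run $A$ programs concurrently, one for each guess
\begin{equation}\label{eq:guess}
\sqrt\sigma\,\eps^{\alpha}\le r\le\eps^{\alpha-1/A},\qquad\alpha\in\{1/A,2/A,\dots,1\}.
\end{equation}
At least one guess is correct, and for that guess $\delta\ge\eps^{2-\alpha+1/A}$.

\emph{Step 1: the programs.} Each program starts from the box $[-1,1]^{n+1}$. Since $R$ never increases, outcome (b) of Lemma~\ref{lem:round} occurs at most $J_0=O(1+E/\ln^2D)$ times, where $J_0$ is independent of the problem. Put $b=\ln(D/6)$ and $\bar w_j=2e^{-(j-J_0)b}$. Let $J_\alpha$ be the least $j$ with $\bar w_j\le\sqrt\sigma\,\eps^\alpha$. Program $\alpha$ performs rounds $j=0,\dots,J_\alpha-1$ with
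\begin{equation*}
K_j=\kappa\,\bar w_j\,\eps^{-(2-\alpha+1/A)},
\end{equation*}
which is at least $1$ for small $\eps$.

Suppose that~\eqref{eq:guess} holds. By Lemma~\ref{lem:round} and induction, the width satisfies $w_j\le\bar w_j$ as long as all earlier widths are at least $2Dr$. So this program ends with $w\le2Dr$. The boxes of all programs contain $\zs$. Intersecting them, which is a $1$-Lipschitz operation, gives an interval of length $w\le2Dr$ that contains $\ls$.

\emph{Step 2: the output.} Place $2D+1$ equally spaced nodes on this interval, endpoints included. Probe at each of them from $x_0=0$, with $\eps^4$ in place of $\rho$. By~\eqref{eq:probe} at $\ls$ and at $\lambda_i$,
\begin{equation*}
\sigma\|p_i-\xs\|^2\le\eps^4+|Cp_i|\,w,\qquad\|p_i-x(\lambda_i)\|=O(\eps^2).
\end{equation*}
The spacing is at most $r$, so each of $[\ls-r,\ls]$ and $[\ls,\ls+r]$ contains a node. At one of these nodes $|y(\lambda_i)|\le\omega(r)\le\delta$, whence $\min_i|Cp_i|=O(\delta)$.

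Return the mean $\hat x$ of the $p_i$ with weights proportional to $(|Cp_i|+\eps^2)^{-1}$. The $p_i$ are bounded, so this operation is $O(\eps^{-2})$-Lipschitz. The weighted mean of the numbers $|Cp_i|$ is at most $(2D+1)(\min_i|Cp_i|+\eps^2)=O(D\delta)$. By Jensen's inequality, $\sigma\|\hat x-\xs\|^2\le\eps^4+O(D\delta w)=O(D^2\eps^2)$.

\emph{Step 3: the cost.} The probes of Step 1 cost $O(AED\ln D)=o(W)$ in total, and Step 2 costs $O(DE+\Delta)=o(W)$. Since $J_0b=o(E)$, we have $J_\alpha b=\alpha E+o(E)$ and $\ln K_j=(2-\alpha+1/A)E-jb+o(E)$. The box updates of program $\alpha$ therefore cost at most
\begin{equation*}
\sum_{j<J_\alpha}\Big(1+\frac{\ln K_j}{\ln\Gamma}\Big)=\Big(2\alpha-\frac32\alpha^2+\frac\alpha A+o(1)\Big)\frac{E\Delta}b\le\Big(\frac23+\frac1A+o(1)\Big)W .
\end{equation*}
By Lemma~\ref{lem:prog}, the same bound holds for the whole controller. The error is $O(D\eps)=O(E\eps)$. Running the construction with $\eps/E^2$ in place of $\eps$ brings the error below $\eps$ and changes $W$ by a factor $1+o(1)$. Since $A$ is arbitrary, the theorem follows.\qed

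\begin{remark}
For fixed $\Gamma$, the accuracy need not be known in advance. The programs of Theorems~\ref{th:ub} and~\ref{th:one} make only $o(W)$ plant calls. Given $t>0$, start the program for $E=(1+t)^i$ at time $i$, and give lower indices priority at the plant. Each program is then delayed by a vanishing fraction of its cost. Returning the output of the highest finished index gives one controller, with countably many registers, whose error on $\mathcal F$ is at most $\exp(-\theta\sqrt{k\ln k})$ for all large $k$. By taking $t$ small, any $\theta<\sqrt{\ln\Gamma/(4m)}$ is attained, and any $\theta<\sqrt{3\ln\Gamma/4}$ if $m=1$. Hence the constant in Corollary~\ref{cor:gen}(a) is optimal for $m=1$.
\end{remark}

\section{Example: equality-constrained Lasso}\label{sec:EX}

The FL scheme of~\cite{src} has finite gain and converges exponentially to its equilibrium. By Corollary~\ref{cor:gen}, this equilibrium must differ from $\xs$ for a generic $g$. The following example shows directly that the identification of equilibria with stationary points in~\cite[Corollary~1]{src} needs an additional hypothesis.

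In the coordinates of~\cite{src}, consider
\begin{equation*}
\min_{x\in\R^2}\ \tfrac12\|x\|^2+\|x\|_1\quad\text{s.t.}\quad x_1+2x_2=2,
\end{equation*}
so that $C=[1,\,2]$. The solution is $\xs=(0,1)$ with $\ls=-1$, because $-\xs-C^\top\ls=(1,1)$ is a subgradient of $\|\cdot\|_1$ at $\xs$. The plant of~\cite{src} is $x^+=\prox_{\mu g}(x-\mu\nabla f(x))-\mu C^\top\lambda$. At $\xs$, the proximal term equals $(0,t)$ with $t<1$, and $(0,t-1)$ is not a multiple of $C^\top$. Hence $\xs$ is not an equilibrium for any $\mu>0$ and any $\lambda$. For $\mu=1$, the FL scheme converges to $(2/5,4/5)$.

Moving the multiplier inside the proximal operator, as in~\cite{cent} and in Lemma~\ref{lem:probe}, restores the correct equilibria. Corollary~\ref{cor:gen} shows that no repair of finite gain can also keep exponential convergence on all of $\mathcal F$. The objectives in $\mathcal F$, with the constraint included, satisfy the proximal Polyak--\L{}ojasiewicz condition because $f$ is strongly convex~\cite{karimi}. So the compatibility condition cannot simply be dropped from~\cite[Theorem~2]{src}, even if FL is replaced by another controller of finite gain.

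\section{Conclusions}\label{sec:CON}

We have determined the trade-off between gain and convergence rate for strongly convex composite problems with linear constraints, in fixed dimension and with a fixed step size. At fixed gain, the optimal worst-case error is $\exp(-\Theta(\sqrt{k\ln k}))$. For one constraint, the constant in the exponent is $\sqrt{3\ln\Gamma/4}$.

Two questions remain open. For $m\ge2$, we have only located the leading constant of $T/W$ in $[2m/3,\,2m]$. Moreover, our controllers serve to show that the lower bound is tight: they are time-varying, their order grows with the accuracy, and we have not counted their arithmetic cost. We do not know whether a time-invariant controller of fixed order attains the same rate.

\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
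\end{thebibliography}

\end{document}
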